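# A sharp VC inequality for regression: Gordon's theorem without Gaussian data, with an application to penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the training error of a linear model can fall below its generalization error when the number of covariates $p$ is comparable to the sample size $n$ and only a tail condition on the loss is known. Our main result is a version of Gordon's Gaussian min–max inequality for every population with uniformly integrable losses and every penalty, convex or not. It requires no independence between covariates, no concentration and no central limit theorem for projections. We deduce a VC-type inequality for an arbitrary class of linear models, with squared Gaussian width in place of the VC dimension and with the best possible constant under a kurtosis bound. It applies to best subset, lasso, ridge and bridge regression, for $n\geqslant p$ and for $n<p$. We also find the limit of the smallest eigenvalue of the sample covariance matrix for every such population. For the full linear model with kurtosis at most $\tau^2$, the worst-case ratio of training error to generalization error is asymptotically $(1-\tau\sqrt{p/(3n)})_+^2$.

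## 1 Introduction

A regression is estimated on one sample and used on others. Its **generalization ability** (GA) depends on an error that is not observed at the time of estimation. Xu, Hong and Fisher (2016), henceforth XHF, propose to bound this error *ex ante*, using the training error, the complexity of the model and the tails of the loss. They aim to treat all $\mathcal L_\gamma$ penalties, $\gamma\geqslant0$, under one set of assumptions. Their analysis rests on the VC inequality

$$
\mathcal R(b)\leqslant\frac{\mathcal R_n(b)}{1-\sqrt{\epsilon_{VC}}},\qquad \epsilon_{VC}=\frac{h\ln(n/h)+h-\ln\eta}{n}. \tag{1}
$$

Here $\mathcal R$ is the population error, $\mathcal R_n$ the training error, $h$ the VC dimension and $1-\eta$ the confidence level. This is the practical form of Vapnik's (1998) bound, in which the unknown constants are set to one (Cherkassky et al., 1999).

When $p$ is comparable to $n$, the constants decide whether such a bound says anything. Three questions are then open. What should replace $h$ for a class defined by a penalty? What exactly do the tails of the loss cost? What is the true ratio of the two errors for a given population? We answer these questions for squared loss.

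### 1.1 Approaches to bounding the generalization error

One approach uses weak assumptions and gives up exactness. It includes relative deviation bounds (Vapnik, 1998; Cortes et al., 2019) and the small-ball method (Mendelson, 2015). It also includes lower bounds on the smallest sample covariance eigenvalue under moment conditions (Srivastava and Vershynin, 2013; Yaskov, 2014; Koltchinskii and Mendelson, 2015; Oliveira, 2016; Tropp, 2025). These results identify rates, but lose constant factors when $p/n$ is fixed.

A second approach is sharp but assumes Gaussian data. Gordon's (1988) inequality holds for every set of coefficient vectors. It underlies the precise analysis of convex estimators (Thrampoulidis et al., 2015) and the optimistic-rate bounds of Zhou et al. (2021). Oymak and Tropp (2018) extend it to matrices with independent entries. For dependent covariates, Montanari and Saeed (2022) and Dandi et al. (2023) assume a central limit theorem for projections. Abbasi et al. (2019) treat separable convex penalties under concentration assumptions. Yaakoubi et al. (2026) give a conditional non-Gaussian extension of the convex min–max theorem, and Zhang et al. (2026) study general convex penalties. Koehler and Sohn (2026) prove a universality theorem for squared loss in their work on ellipsoid fitting. We know of no version of Gordon's inequality for arbitrary sets that assumes only a tail bound on one-dimensional projections.

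The limit of the smallest eigenvalue is known for independent entries (Bai and Yin, 1993; Tikhomirov, 2015) and when quadratic forms concentrate (Chafaï and Tikhomirov, 2018). Ma and Misiakiewicz (2026) prove a local law under quadratic-form concentration. The free probability approach of Bandeira et al. (2023) and Brailovskaya and van Handel (2024) covers Gaussian matrices and sums of small independent terms. It does not apply directly to general rows when $p\asymp n$, because each observation then contributes a term of norm comparable to the whole matrix.

### 1.2 Major results and contribution

The **first contribution** is a comparison inequality (Theorem 1). It bounds the minimum penalized training error from below by a problem in which the sample is replaced by one Gaussian vector. The model class and the penalty are arbitrary. The population need only have uniformly integrable losses.

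The **second contribution** is a VC inequality for every class of linear models (Theorem 2). Gordon's bound survives unchanged when quadratic forms concentrate. Under a kurtosis bound it survives with an explicit constant, which we show is the best possible.

The **third contribution** is a variational formula for the smallest eigenvalue of the sample covariance matrix, plus any bounded deterministic matrix, for every such population (Theorem 3). This gives the exact factor in (1) for the linear model with a quadratic penalty.

The **fourth contribution** is the worst case of that factor under Vapnik's moment condition of any order $\nu\geqslant2$ (Theorem 4). It shows when (1) is valid.

Section 2 states the comparison inequality and the VC inequality. Section 3 treats penalized regression. Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

## 2 Generalization ability and the upper bound for the generalization error

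### 2.1 Training error, generalization error and the tails of the loss

**Definition 1 (Loss and errors).** For $(y,x)\in\mathbb R\times\mathbb R^p$, the **loss** of $b\in\mathbb R^p$ is $Q(b)=(y-x^Tb)^2$. The **population error** is $\mathcal R(b)=\mathbb EQ(b)$. The **empirical training error** (eTE) $\mathcal R_n(b)$ is the average loss on a training sample of size $n$. The **empirical generalization error** (eGE) is the average loss on an independent test sample.

The population may change with $n$. The constant $L$ and the function $\omega$ below do not.

**Assumptions**

**A1.** The observations are i.i.d. The second-moment matrix $\Gamma$ of $(y,x)$ is finite and nonsingular, and $d:=p+1\leqslant Ln$.

**A2.** There is a function $\omega(t)\downarrow0$ such that, for all $b$ and $t>0$,
$$\mathbb E\big[Q(b)\,\mathbf 1\{Q(b)>t\,\mathcal R(b)\}\big]\leqslant\omega(t)\,\mathcal R(b).$$

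No model links $y$ to $x$, and the eigenvalues of $\Gamma$ are unrestricted. Assumption A2 follows, with $\omega(t)=\tau^\nu t^{1-\nu}$, from the moment condition used by Vapnik and XHF:

$$
\big(\mathbb EQ(b)^\nu\big)^{1/\nu}\leqslant\tau\,\mathcal R(b)\quad\text{for all }b,\qquad\text{where }\nu>1. \tag{2}
$$

For $\nu=2$, condition (2) says that every residual has uncentered kurtosis at most $\tau^2$.

Put $z=\Gamma^{-1/2}(y,x)$, $v_b=\Gamma^{1/2}(1,-b)$ and $S_n=n^{-1}\sum_{i=1}^nz_iz_i^T$. Then

$$
\mathbb Ezz^T=I,\qquad \mathcal R(b)=\|v_b\|^2,\qquad \mathcal R_n(b)=v_b^TS_nv_b .
$$

The vectors $\pm v_b/\|v_b\|$ are dense in the unit sphere. By Fatou's lemma, A2 and (2) therefore extend to $(z^Tv)^2$ for every $v$.

Throughout, $g\sim N(0,I_d)$ and $\varepsilon>0$ is arbitrary but fixed. We write $A_+$ for the positive part of a symmetric matrix, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for its operator, Frobenius and trace norms. **With overwhelming probability** means with probability at least $1-e^{-cn}$ for $n\geqslant n_0$. The constants $c>0$ and $n_0$ depend only on $\varepsilon$, $L$, $\omega$ and the rate of any convergence that is assumed.

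### 2.2 The comparison inequality

**Definition 2 (Adjusted population error).** For a matrix $C\succeq0$ and $\|v\|\leqslant1$, let

$$
\Lambda_C(v)=\sup_u\left\{\mathbb E\big[2u\,z^Tv-u^2\big]-2\sqrt{\tfrac1n\operatorname{tr}\big(\mathbb E[u^2zz^T]-C\big)_+}\right\}. \tag{3}
$$

The supremum is over functions $u=u(z)$ with $\mathbb E[u^2(1+\|z\|^2)]<\infty$.

The first term equals $\|v\|^2-\mathbb E(z^Tv-u)^2$. It is the population error less the cost of replacing the residual by $u$. The second term charges for the amount by which the second-moment matrix of the score $uz$ exceeds $C$.

**Theorem 1 (Gordon's inequality for a general population).** *Assume A1–A2. Let $T$ be any nonempty subset of the unit ball, let $P:T\to\mathbb R$ be any function bounded below, and let $C\succeq0$. With overwhelming probability,*

$$
\inf_{v\in T}\big\{v^TS_nv+P(v)\big\}\ \geqslant\ \mathbb E\inf_{v\in T}\Big\{\Lambda_C(v)-\frac{2}{\sqrt n}\,g^TC^{1/2}v+P(v)\Big\}-\varepsilon. \tag{4}
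$$

Three features of Theorem 1 matter for what follows.

1. *The penalty is unrestricted.* It need not be convex, separable or continuous. The constants do not depend on $T$, $P$ or $C$.

2. *Nothing is lost for Gaussian data.* Taking $C=r^2I$ and $u=r\,z^Tv/\|v\|$ gives $\Lambda_C(v)\geqslant2r\|v\|-r^2-o(1)$. Then (4) is Gordon's bound with the norm of the dual variable fixed at $r$.

3. *The bound adapts to the population.* A general population does not behave like the Gaussian with the same covariance. The choice of $u$ and $C$ captures the difference, and does so exactly in the setting of Theorem 3.

The proof replaces the observations by a Gaussian linear term, one at a time. The cost of one observation can be bounded through an exponential tilt of the population in a random direction. We show that such a tilt merely shifts the law of $z^Tv$, even when $v$ is chosen after seeing the direction (Lemma 4). The reason is a structural fact. Once the population is split into a few cells, it satisfies Stein's Gaussian identity up to a set of error vectors of negligible Gaussian width (Lemma 3).

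Several devices are borrowed. The splitting is a weak regularity argument in the manner of Frieze and Kannan (1999). The interpolation follows Guerra (2003) and Franz and Leone (2003). The smoothing in Lemma 3 is PAC-Bayesian, as in Audibert and Catoni (2011) and Oliveira (2016). Gradient sets of small width appear in Chatterjee and Dembo (2016) and Eldan (2018).

### 2.3 The VC inequality for an arbitrary class

**Definition 3 (Effective dimension).** The **effective dimension** of a subset $T$ of the unit sphere is $h(T)=(\mathbb E\sup_{v\in T}g^Tv)^2$. The effective dimension of a class $\mathcal B$ of coefficient vectors is that of $T=\{v_b/\|v_b\|:b\in\mathcal B\}$.

For this $T$ we have $\inf_Tv^TS_nv=\inf_{\mathcal B}\mathcal R_n(b)/\mathcal R(b)$. For the full linear model, $d-1\leqslant h\leqslant d$.

**Theorem 2 (The VC inequality with effective dimension).** *Assume A1–A2. Let $T$ be any nonempty subset of the unit sphere, and put $h=h(T)$ and $\rho_n=\inf_Tv^TS_nv$. Each bound below holds with overwhelming probability.*

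**(i) Concentrated quadratic forms.** *Suppose that $\sup_\Pi\mathbb E|z^T\Pi z-\operatorname{tr}\Pi|=o(n)$, where $\Pi$ ranges over orthogonal projections. Then*
$$\rho_n\geqslant\big(1-\sqrt{h/n}\big)_+^2-\varepsilon .$$

**(ii) Bounded kurtosis.** *Suppose that (2) holds with $\nu=2$ and $\tau^2\geqslant3$. Then*
$$
\rho_n\geqslant\big(1-\sqrt{\bar\kappa\,h/n}\big)_+^2-\varepsilon,\qquad
\bar\kappa=\frac{\tau^2+\sqrt3+\sqrt{(\tau^2-1)(\tau^2-3)}}{3+\sqrt3}. \tag{5}
$$
*For every such $\tau$, the statement is false with any smaller constant in place of $\bar\kappa$.*

**(iii) Heavy tails.** *Suppose that (2) holds with $1<\nu\leqslant2$. Then*
$$\rho_n\geqslant1-3\tau(h/n)^{1-1/\nu}-\varepsilon.$$

At $\tau^2=3$ we have $\bar\kappa=1$. Thus a population whose projections have at most Gaussian kurtosis obeys Gordon's bound on every set, whatever the dependence between its coordinates.

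Part (i) extends the lower bound of Oymak and Tropp (2018) to dependent coordinates. Taking $T$ to be the unit vectors of a cone bounds restricted eigenvalues. For a descent cone it gives the success side of the Gaussian phase transition in convex recovery.

## 3 Properties of penalized regression

### 3.1 Arbitrary penalties

Penalized regression minimizes $\mathcal R_n(b)+\lambda\,\mathrm{Pen}(b)$, with $\lambda$ chosen from the data. The next result holds for all $b$ simultaneously. It therefore covers every rule for choosing $\lambda$, and every local minimizer when the penalty is not convex.

**Corollary 1 (Ex ante bounds for penalized regression).** *Let $\kappa_0=1$ in the setting of Theorem 2(i), and $\kappa_0=\bar\kappa$ in that of Theorem 2(ii).*

1. **Any penalty.** *Let $h_b$ be the effective dimension of $\{b':\mathrm{Pen}(b')\leqslant\mathrm{Pen}(b)\}$. With overwhelming probability, for all $b$,*
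$$\Big(1-\sqrt{\kappa_0h_b/n}-\varepsilon\Big)\sqrt{\mathcal R(b)}\leqslant\sqrt{\mathcal R_n(b)} .$$
*For the $\mathcal L_0$ penalty and $s=\|b\|_0$, we have $\sqrt{h_b}\leqslant\sqrt{s+1}+\sqrt{2\ln\binom ps}$.*

2. **Lasso, ridge and bridge.** *Let $\gamma\geqslant1$, let $\gamma'$ be its conjugate exponent, and let $\xi\sim N(0,\mathbb Exx^T)$. With overwhelming probability, for all $b$,*
$$(1-\varepsilon)\sqrt{\mathcal R(b)}\leqslant\sqrt{\mathcal R_n(b)}+\sqrt{\kappa_0/n}\;\|b\|_\gamma\,\mathbb E\|\xi\|_{\gamma'} .$$

3. **Validation and cross-validation.** *Let $\hat b$ be computed from the training sample. If the test size tends to infinity, the eGE of $\hat b$ is $(1+o_P(1))\mathcal R(\hat b)$. Hence parts 1 and 2 bound the eGE under validation, and in each round of $K$-fold cross-validation with $K$ fixed.*

With $\kappa_0=1$, part 2 is the bound that Zhou et al. (2021) prove for Gaussian data.

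### 3.2 The exact factor for quadratic penalties

For a matrix $H\succ0$ define

$$
\Psi(H)=\mathbb E\left[\frac{zz^T}{1+z^THz/n}\right].
$$

**Theorem 3 (The smallest eigenvalue for a general population).** *Assume A1–A2. For a symmetric matrix $B$ with $\|B\|\leqslant L$, let*

$$
\rho_*(B)=\sup_{H\succ0}\ \lambda_{\min}\big(B+\Psi(H)-H^{-1}\big). \tag{6}
$$

*Then $\mathbb E\,|\lambda_{\min}(S_n+B)-\rho_*(B)|\to0$, uniformly over the population and $B$. Moreover, $\lambda_{\min}(S_n+B)\geqslant\rho_*(B)-\varepsilon$ with overwhelming probability.*

If the penalty is $v_b^TBv_b$, as in ridge regression, then

$$
\lambda_{\min}(S_n+B)=\inf_b\frac{\mathcal R_n(b)+v_b^TBv_b}{\mathcal R(b)} .
$$

So $\rho_*(B)$ is the best factor that can replace $1-\sqrt{\epsilon_{VC}}$ in a bound valid for all $b$, whether $n\geqslant p$ or $n<p$. Formula (6) is an analogue of Lehner's (1999) formula for the norm of a free semicircular element. It includes the case in which the smallest eigenvalue is an outlier.

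### 3.3 The best distribution-free factor with $n\geqslant p$

Let $m_\nu=\mathbb E|N(0,1)|^{2\nu}$ and $\kappa_\nu=(\tau^\nu/m_\nu)^{1/(\nu-1)}$. In particular $\kappa_2=\tau^2/3$.

**Theorem 4 (The sharp VC inequality for the linear model).** *Assume A1 and (2), with $\nu\geqslant2$ and $\kappa_\nu\geqslant1$. Let $p/n\to\alpha>0$. With overwhelming probability,*

$$
\inf_b\frac{\mathcal R_n(b)}{\mathcal R(b)}\ \geqslant\ \big(1-\sqrt{\kappa_\nu\alpha}\big)_+^2-\varepsilon. \tag{7}
$$

*There are populations satisfying (2) for which the left side converges in probability to $(1-\sqrt{\kappa_\nu\alpha})_+^2$.*

In the worst case, $n$ observations are worth exactly $n/\kappa_\nu$ Gaussian ones. The restriction $\kappa_\nu\geqslant1$ loses nothing, since by (A.10) below no other value is possible in high dimension.

**Corollary 2 (Validity of the practical VC inequality).** *Let $p/n\to\alpha\in(0,1)$, and take $h=p$ and $\eta=1/n$ in (1). Under the condition of Theorem 2(i), or under that of Theorem 4 with $\kappa_\nu=1$, inequality (1) holds for all $b$ with overwhelming probability. If $\kappa_\nu\alpha>1$, there is a population satisfying (2) for which (1) fails at the least squares estimator with probability tending to one.*

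## 4 Examples

Table 1 compares the limiting factor in (1) with the sharp factor in (7) for $\nu=2$. The practical factor is slightly conservative at Gaussian kurtosis. At kurtosis 6 it is too optimistic in every column.

**Table 1.** Lower bounds on the ratio of eTE to population error

| $p/n$ | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Factor in (1) | 0.553 | 0.425 | 0.228 | 0.080 |
| Sharp, $\tau^2=3$ | 0.603 | 0.468 | 0.250 | 0.086 |
| Sharp, $\tau^2=6$ | 0.468 | 0.306 | 0.086 | 0 |
| Sharp, $\tau^2=12$ | 0.306 | 0.135 | 0 | 0 |

Theorem 2(i) covers isotropic log-concave vectors, by the thin-shell theorem of Klartag (2007) applied to their projections. It also covers four-wise independent signs. Such a population can be supported on $O(d^2)$ points, and it still obeys Gordon's bound on every set.

Assumption A2 cannot be dropped. Let $z$ be uniform on $\{\sqrt d\,e_j\}_{j\leqslant d}$ and let $n=2d$. Scalar matrices $H$ give $\rho_*(0)\geqslant(1-2^{-1/2})^2$. Yet $S_n$ is singular with probability tending to one, because some coordinate is never observed. A restriction on $p$ is also needed. When $p\gg n$, fourth moments do not give Gaussian rates for sparse recovery (Lecué and Mendelson, 2017).

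## 5 Conclusion

A tail condition on the loss is enough for a sharp ex ante bound on the generalization error, for every penalty. The complexity of a class is its squared Gaussian width, and a kurtosis bound enters through an explicit optimal constant. For quadratic penalties the exact factor is an explicit functional of the population.

The results concern squared loss and $p=O(n)$. Our proofs give no explicit value of $n_0$. Theorem 1 is one-sided for general penalties, as Gordon's inequality is. For $1<\nu<2$, Theorem 3 gives the exact factor for each population, but we have not determined its worst case.

## References

Abbasi, E., Salehi, F., Hassibi, B. (2019). Universality in learning from linear measurements. arXiv:1906.08396.

Audibert, J.-Y., Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.

Bai, Z. D., Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

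Bandeira, A., Boedihardjo, M., van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Brailovskaya, T., van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.

Chafaï, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

Chatterjee, S., Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.

Cherkassky, V., Shao, X., Mulier, F., Vapnik, V. (1999). Model complexity control for regression using VC generalization bounds. *IEEE Trans. Neural Networks* 10.

Cortes, C., Greenberg, S., Mohri, M. (2019). Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.* 85.

Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B., Zdeborová, L. (2023). Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.

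Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Franz, S., Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* 111.

Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233.

Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* 168.

Koehler, F., Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

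Lecué, G., Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Ma, R., Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Montanari, A., Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Oymak, S., Tropp, J. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7.

Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

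Thrampoulidis, C., Oymak, S., Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. *Adv. Math.* 284.

Tropp, J. (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. Preprint.

Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.

Xu, N., Hong, J., Fisher, T. C. G. (2016). Generalization error minimization: a new approach to model evaluation and selection with an application to penalized regression. arXiv:1610.05448.

Yaakoubi, C., Louart, C., Tiomoko, M., Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.

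Zhang, T., Louart, C., Tiomoko, M., Liao, Z. (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

Zhou, L., Koehler, F., Sutherland, D., Srebro, N. (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

## Appendix A: Proofs

Limits are taken along arbitrary sequences of problems with the same $L$ and $\omega$, so every $o(1)$ is uniform over such problems. We write UI for uniformly integrable. The vector $z'$ is an independent copy of $z$, and

$$q=\|z\|^2/n,\qquad q'=\|z'\|^2/n,\qquad J=(z^Tz')^2/n.$$

### A.1 Preliminaries

Let $\bar\omega(s)=\inf_t\{ts+\omega(t)\}$. This function is concave and nondecreasing, and it tends to $0$ as $s\downarrow0$. By A2,

$$
\mathbb E[\chi\,(z^Tv)^2]\leqslant\bar\omega(\mathbb E\chi)\qquad\text{for }0\leqslant\chi\leqslant1,\ \|v\|\leqslant1. \tag{A.1}
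$$

Suppose that $X\geqslant0$, $\|v\|\leqslant1$, and $(X,v)$ is independent of $z$. Then

$$\mathbb E\big[X(z^Tv)^2\mathbf 1\{X(z^Tv)^2>t^2\}\big]\leqslant\mathbb E[X\mathbf 1\{X>t\}]+\omega(t)\,\mathbb EX .$$

So $X(z^Tv)^2$ is UI whenever $X$ is. The variable $q$ is UI, being at most $L$ times an average of squared coordinates. Hence $J$ is UI. Also $\mathbb Eq=\mathbb EJ\leqslant L$.

**Lemma 1 (Concentration).** *Let $F$ be an integrable function of $z,z_1,\dots,z_n$, and let $F_i$ not depend on $z_i$.*

*(a) If the variables $n|F-F_i|$ are UI, then $\mathbb E|F-\mathbb E[F\mid z]|\to0$.*

*(b) Suppose that $F$ and $F_i$ do not depend on $z$, and that $0\leqslant n(F-F_i)\leqslant(z_i^Tv_i)^2$, where $v_i$ is a function of the other observations with $\|v_i\|\leqslant1$. Then $F\geqslant\mathbb EF-\varepsilon$ with overwhelming probability.*

**Proof.** Let $\mathbb E_i$ condition on $z,z_1,\dots,z_i$. The martingale differences of $F$ are $(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$.

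For (a), put $X_i=n|F-F_i|$ and split $F-F_i$ according to whether $X_i\leqslant t$. The bounded parts sum to a variable of $L^2$ norm at most $t/\sqrt n$. The rest has $L^1$ norm at most $2\max_i\mathbb E[X_i\mathbf 1\{X_i>t\}]$. Let $n\to\infty$ and then $t\to\infty$.

For (b), put $Y_i=n\mathbb E_i(F-F_i)\geqslant0$. On $[0,\infty)$ the function $e^{-x}-1+x$ is convex, increasing and at most $x\min(1,x)$. Jensen's inequality and (A.1) give

$$\ln\mathbb E_{i-1}e^{-\lambda(Y_i-\mathbb E_{i-1}Y_i)}\leqslant\mathbb E_{i-1}\big[e^{-\lambda Y_i}-1+\lambda Y_i\big]\leqslant\lambda\bar\omega(\lambda).$$

Thus $\mathbb P(F<\mathbb EF-\varepsilon)\leqslant e^{-n\lambda(\varepsilon-\bar\omega(\lambda))}$. Take $\lambda$ small. ∎

### A.2 The structure of the population

For a finite partition $\mathcal P$ of $\mathbb R^d$, write $\Sigma=\mathbb E[zz^T\mid\mathcal P]$ and $\bar q=\operatorname{tr}\Sigma/n$. Both are functions of the cell that contains $z$.

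**Lemma 2 (Partition).** *There is a partition $\mathcal P$ with at most $\ln n$ cells such that*

$$
\sup_{|\chi|\leqslant1}\big\|\mathbb E[\chi(z)(zz^T-\Sigma)]\big\|_F=o(\sqrt n). \tag{A.2}
$$

*In particular, $\mathbb E|q-\bar q|\to0$.*

**Proof.** It suffices to treat real $\chi$. Fix $\delta>0$ and start from the trivial partition $\mathcal P_0$.

Suppose that the supremum exceeds $\delta\sqrt n$ for $\mathcal P_{k-1}$. The supremum equals $\sup_{\|A\|_F\leqslant1}\mathbb E|\langle A,zz^T-\Sigma\rangle|$, so some $\chi$ with values $\pm1$ exceeds this level. Split each cell by the sign of $\chi$ to obtain $\mathcal P_k$, and put $\chi_k=\chi-\mathbb E[\chi\mid\mathcal P_{k-1}]$. Then

$$\delta^2<\tfrac1n\big\|\mathbb E[\chi_kzz^T]\big\|_F^2=\mathbb E[\chi_k(z)\chi_k(z')J].$$

The $\chi_k$ are martingale differences. Hence the functions $\chi_k(z)\chi_k(z')$ are orthogonal. They have $L^2$ norm at most $1$ and are bounded by $4$. Summing over $N$ steps and splitting $J$ at $t$ gives

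$$N\delta^2\leqslant t\sqrt N+4N\,\mathbb E(J-t)_+ .$$

Choose $t$ with $4\mathbb E(J-t)_+\leqslant\delta^2/2$. The process then stops within $4t^2/\delta^4$ steps, a number that does not depend on $n$. Letting $\delta\to0$ slowly with $n$ proves (A.2). For the last claim, take $\chi=\operatorname{sgn}(q-\bar q)$ and take the trace. ∎

We fix this partition from now on. For complex $\phi(z)$ with $|\phi|\leqslant1$, the Cauchy–Schwarz inequality and (A.1) give

$$
\|\mathbb E[\phi z]\|\leqslant(\mathbb E|\phi|)^{1/2},\qquad\|\mathbb E[\phi\Sigma]\|\leqslant\min\{1,\bar\omega(\mathbb E|\phi|)\}. \tag{A.3}
$$

**Lemma 3 (Stein's identity in a random direction).** *For every fixed $M>0$,*

$$
\mathbb E_g\sup_{\|a\|\leqslant M}\ \mathbb E_z\Big|\,\mathbb E_z\Big[\frac{g^T(z-\mathrm i\Sigma a)}{\sqrt n}\,e^{\mathrm iz^Ta}\,\Big|\,\mathcal P\Big]\Big|\longrightarrow0 .
$$

**Proof.** For a $\mathcal P$-measurable function $\chi$ put

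$$D_\chi(a)=\mathbb E\big[\chi\,(z-\mathrm i\Sigma a)e^{\mathrm iz^Ta}\big].$$

If $|\chi|\leqslant1$ and $\|a\|\leqslant M$, then $\|D_\chi(a)\|\leqslant M_1:=1+M$. Separating real and imaginary parts, the supremum in the lemma is at most $2n^{-1/2}\max_\chi\sup_a|g^TD_\chi(a)|$, where $\chi$ takes the values $\pm1$. There are at most $n$ such $\chi$, and each supremum is $M_1$-Lipschitz in $g$. By Gaussian concentration it suffices to show, for each $\chi$, that

$$
\mathbb E\sup_{\|a\|\leqslant M}|g^TD_\chi(a)|=o(\sqrt n). \tag{A.4}
$$

Fix $\eta,q_0>0$. Put $\chi_0=\chi\mathbf 1\{\bar q\leqslant q_0\}$ and $\psi=\chi_0e^{\eta^2\bar q/2}$, so that $\psi$ is bounded. Let $\zeta\sim N(0,\eta^2I/n)$ be independent of everything else.

*Step 1: stability under noise.* We claim that

$$
\sup_{\|a\|\leqslant M}\mathbb E_\zeta\big\|D_\psi(a+\zeta)-D_{\chi_0}(a)\big\|\to0. \tag{A.5}
$$

Define $r(z)$ by $e^{\mathrm iz^T\zeta}=e^{-\eta^2q/2}(1+\mathrm iz^T\zeta)+r(z)$. Put $\sigma=\eta^2z^Tz'/n$, so that $|\sigma|\leqslant\eta^2(q+q')/2$. A Gaussian computation gives

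$$\mathbb E_\zeta\big[r(z)\overline{r(z')}\big]=e^{-\eta^2(q+q')/2}(e^\sigma-1-\sigma),$$

which has modulus at most $\min(1,\sigma^2)$. In the same way, the covariance of $e^{\mathrm iz^T\zeta}$ and $e^{\mathrm iz'^T\zeta}$ has modulus at most $|\sigma|$.

Let $\phi=\psi e^{\mathrm iz^Ta}$, $\phi_0=\phi e^{-\eta^2q/2}$ and $\beta=\mathbb E_z[\phi e^{\mathrm iz^T\zeta}-\phi_0\mid\mathcal P]$. All three are bounded. The difference in (A.5) equals

$$
\mathbb E_z\big[(\phi_0-\chi_0e^{\mathrm iz^Ta})(z-\mathrm i\Sigma a)\big]
+\mathrm i\,\mathbb E_z\big[\phi_0(zz^T-\Sigma)\big]\zeta
+\mathbb E_z[\phi\,r\,z]
-\mathrm i\,\mathbb E_z[\beta\Sigma](a+\zeta).
$$

We bound the four terms in turn.

- In the first, the scalar factor has modulus $|\chi_0|\,|e^{\eta^2(\bar q-q)/2}-1|$. This is bounded and tends to $0$ in $L^1$ by Lemma 2. So the term vanishes by (A.3).
- The second vanishes in $L^2$ by (A.2).
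- The third has mean square at most
$$\|\psi\|_\infty^2\,\mathbb E\big[|z^Tz'|\min(1,\sigma^2)\big]\leqslant\|\psi\|_\infty^2\,\eta^2\,\mathbb E\big[J\min(1,|\sigma|)\big].$$
This vanishes because $J$ is UI and $|\sigma|=\eta^2\sqrt{J/n}$.
- For the fourth, the integral of $\beta$ over one cell has mean square at most $\|\psi\|_\infty^2\mathbb E|\sigma|=O(n^{-1/2})$. Thus $\mathbb E|\beta|=O(n^{-1/4}\ln n)$. By (A.3), $\|\mathbb E_z[\beta\Sigma]\|$ is bounded and vanishes in probability. Also $\mathbb E\|a+\zeta\|^2$ is bounded.

This proves (A.5).

*Step 2: stability implies small width.* Let $\widetilde D$ be the projection of $D_\psi$ onto the ball of radius $M_1$ in $\mathbb C^d$. Then (A.5) also holds with $\widetilde D$ in place of $D_\psi$. The Kullback–Leibler divergence of the law of $a+\zeta$ from that of $\zeta$ is at most $nM^2/(2\eta^2)$. By the Donsker–Varadhan inequality, for $\lambda>0$,

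$$\lambda\sup_a\mathbb E_\zeta|g^T\widetilde D(a+\zeta)|\leqslant\frac{nM^2}{2\eta^2}+\ln\mathbb E_\zeta\, e^{\lambda|g^T\widetilde D(\zeta)|}.$$

By Jensen's inequality and Gaussian concentration, the last term has expectation at most $\lambda M_1+\lambda^2M_1^2/2$. Optimizing over $\lambda$ and using (A.5) with $\mathbb E\|g\|\leqslant\sqrt{Ln}$,

$$\mathbb E\sup_a|g^TD_{\chi_0}(a)|\leqslant M_1+M_1M\sqrt n/\eta+o(\sqrt n).$$

Finally, $\mathbb P(\bar q>q_0)\leqslant L/q_0$, so (A.3) gives $\|D_\chi(a)-D_{\chi_0}(a)\|\leqslant\sqrt{L/q_0}+M\bar\omega(L/q_0)$. Let $n\to\infty$ and then $\eta,q_0\to\infty$ to obtain (A.4). ∎

**Lemma 4 (A random tilt is a shift).** *Let $\hat v$ be a random vector in the unit ball, depending on $g$ in any way, with $(g,\hat v)$ independent of $z$. Put*

$$A=z^T\hat v,\qquad Z=z^Tg/\sqrt n,\qquad\theta=g^T\Sigma\hat v/\sqrt n .$$

*For every fixed $\lambda\in\mathbb R$ and every fixed Lipschitz function $f\geqslant0$,*

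$$\mathbb E\big[f(A)\,e^{\lambda Z-\lambda^2q/2}\big]\geqslant\mathbb Ef(A+\lambda\theta)-o(1).$$

**Proof.** The variables $A^2$, $Z^2$ and $q$ are UI. So is $\theta=\mathbb E[AZ\mid\mathcal P,g,\hat v]$. It suffices to argue along a subsequence on which $(A,Z,\theta,q)$ converges in law.

Put $\hat q=g^T\Sigma g/n$. On a cell of probability $\pi$ we have $\pi\Sigma\preceq I$. Summing over cells gives $\mathbb E|\hat q-\bar q|\leqslant\sqrt{2d}\,(\ln n)/n\to0$.

Fix $s_1,s_2\in\mathbb R$ and apply Lemma 3 to $a=s_1\hat v+s_2g/\sqrt n$. This vector has norm at most $|s_1|+|s_2|\sqrt{2L}$ outside an event of vanishing probability, and that event is negligible by uniform integrability. For bounded continuous $\chi$, the function $\chi(\theta,\bar q)$ is $\mathcal P$-measurable given $(g,\hat v)$. Therefore

$$\mathbb E\big[\chi(\theta,\bar q)\,(Z-\mathrm is_1\theta-\mathrm is_2\hat q)\,e^{\mathrm is_1A+\mathrm is_2Z}\big]\to0 .$$

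Let $\Phi(s_1,s_2)$ be the conditional characteristic function of $(A,Z)$ given $(\theta,q)$ under the limit law. Passing to the limit gives $\partial_{s_2}\Phi=-(s_1\theta+s_2q)\Phi$ almost surely. This holds first for rational $s_1,s_2$, and then for all values by continuity. Hence

$$\Phi(s_1,s_2)=\Phi(s_1,0)\,e^{-s_1s_2\theta-s_2^2q/2}.$$

So $Z$ is conditionally $N(0,q)$, and both sides are entire in $s_2$. Setting $s_2=-\mathrm i\lambda$ shows that the law of $A$ under the weight $e^{\lambda Z-\lambda^2q/2}$ is the law of $A+\lambda\theta$.

The two sides of the asserted inequality are thus equal under the limit law. The right side converges by uniform integrability. The left side is lower semicontinuous under weak convergence, because its integrand is continuous and nonnegative. ∎

### A.3 Proof of Theorem 1

*Step 1: reductions.* The left side of (4) is the decreasing limit of the minima over an increasing sequence of finite subsets of $T$. Passing to a subset only raises the right side. So we may assume that $T$ is finite.

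For each $v$, choose $u_v$ within $\varepsilon$ of the supremum in (3). Project $u_v(z)$ onto the interval between $0$ and $z^Tv$. This can only improve both terms of (3). Then set it to zero where $|z^Tv|>U$, with $U$ fixed so that $\omega(U^2)\leqslant\varepsilon$. Write

$$\mu_v=\mathbb E[2u_vz^Tv-u_v^2],\qquad C_v=\mathbb E[u_v^2zz^T].$$

We now have $|u_v|\leqslant U$ and

$$
\mu_v-2\sqrt{\operatorname{tr}(C_v-C)_+/n}\ \geqslant\ \Lambda_C(v)-2\varepsilon. \tag{A.6}
$$

Round $\mathbb E[u_v^2\mid\mathcal P]$ down to a multiple of $1/n$ on each cell, and call the resulting function $\varrho$ the *profile* of $v$. There are at most $(nU^2+1)^{\ln n}=e^{o(n)}$ profiles. Let $T_\varrho$ be the set of $v$ with profile $\varrho$, and put $C_\varrho=\mathbb E[\varrho\Sigma]$. By (A.2),

$$
\|C_v-C_\varrho\|_1=o(n)\qquad\text{for }v\in T_\varrho. \tag{A.7}
$$

In Steps 2 and 3 we prove that

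$$
\mathbb E\min_{T_\varrho}\big\{v^TS_nv+P(v)\big\}\geqslant\mathbb E\min_{T_\varrho}\Big\{\mu_v-\frac2{\sqrt n}g^TC_\varrho^{1/2}v+P(v)\Big\}-o(1). \tag{A.8}
$$

*Step 2: interpolation.* Fix $\delta>0$. For $t\in[0,1]$ let $N_t$ be Poisson with mean $tn$, and let $g'$ be a second standard Gaussian vector. All variables are independent. Define

$$
\mathcal H_t(v)=\sum_{i\leqslant N_t}(z_i^Tv)^2+n(1-t)\mu_v-2\sqrt n\,\Big(\sqrt{1-t}\,C_\varrho^{1/2}g'+\delta g\Big)^Tv+nP(v),
$$

and $F(t)=n^{-1}\mathbb E\min_{T_\varrho}\mathcal H_t$.

The term in $\delta$ changes $F$ by at most $2\delta\sqrt L$. One more observation raises the expected minimum by at most $1$, and $\mathbb E|N_1-n|\leqslant\sqrt n$. So $F(1)$ and $F(0)$ are the two expectations in (A.8), each up to $2\delta\sqrt L+n^{-1/2}$. Since $F$ is continuous and $\delta$ is arbitrary, it suffices to show that $F'(t)\geqslant-o(1)$ along every sequence $t=t_n\in(0,1)$.

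The minimizer $\hat v$ of $\mathcal H_t$ is almost surely unique. For a fresh observation $z$ put

$$\Delta=\min_v\{\mathcal H_t(v)+(z^Tv)^2\}-\min_v\mathcal H_t(v).$$

Differentiating the Poisson weights and the finite minimum gives

$$F'(t)=\mathbb E\Delta-\mathbb E\mu_{\hat v}+\frac{\mathbb E[\hat v^TC_\varrho^{1/2}g']}{\sqrt{n(1-t)}} .$$

The vector $\hat v$ depends on $(g,g')$ only through $\xi=\sqrt{1-t}\,C_\varrho^{1/2}g'+\delta g$. Gaussian regression gives

$$\mathbb E[C_\varrho^{1/2}g'\mid\xi]=\delta^{-1}\sqrt{1-t}\;C_\varrho\,\mathbb E[g\mid\xi].$$

Hence, in the notation of Lemma 4,

$$
F'(t)=\mathbb E\Delta-\mathbb E\mu_{\hat v}+\mathbb E[\varrho\theta]/\delta. \tag{A.9}
$$

*Step 3: the cost of one observation.* Since $(z^Tv)^2\geqslant2s\,z^Tv-s^2$, we have $\Delta\geqslant\max_{|s|\leqslant U}\varphi(s)$, where

$$\varphi(s)=\min_v\{\mathcal H_t(v)+2s\,z^Tv\}-\min_v\mathcal H_t(v)-s^2 .$$

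Adding $2s\,z^Tv$ to $\mathcal H_t$ amounts to replacing $g$ by $g-sz/(\delta\sqrt n)$. Write $\hat v(g)$ to display the dependence on $g$. For almost every $s$,

$$\varphi'(s)=2\Big(z^T\hat v\big(g-sz/(\delta\sqrt n)\big)-s\Big).$$

The function $\varphi$ is concave with $\varphi(0)=0$, whatever $T$ and $P$ are. Therefore

$$\max_{|s|\leqslant U}\varphi(s)=\int_{-U}^U\big(\operatorname{sgn}(s)\,\varphi'(s)\big)_+\,ds .$$

Put $f_s(a)=2(\operatorname{sgn}(s)(a-s))_+$. Take expectations and, for each $s$ and $z$, shift the Gaussian variable $g$. This gives

$$\mathbb E\Delta\geqslant\int_{-U}^U\mathbb E\Big[f_s(A)\,e^{-sZ/\delta-s^2q/(2\delta^2)}\Big]ds\ \geqslant\int_{-U}^U\mathbb Ef_s(A-s\theta/\delta)\,ds-o(1).$$

The second inequality is Lemma 4 for each $s$, followed by dominated convergence. The shortfall at each $s$ is at most $\mathbb Ef_s(A-s\theta/\delta)$, which is bounded because $\mathbb E|A|\leqslant1$ and $\mathbb E|\theta|\leqslant\sqrt L$.

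For every number $u\in[-U,U]$,

$$\int_{-U}^Uf_s(A-s\theta/\delta)\,ds\geqslant\int_0^u2(A-s\theta/\delta-s)\,ds=2uA-u^2-u^2\theta/\delta .$$

Take $u=u_{\hat v}(z)$. Given $(g,\hat v)$, the variable $\theta$ is $\mathcal P$-measurable, so $\mathbb E[u^2\theta]=\mathbb E[\varrho\theta]+O(1/n)$. Thus

$$\mathbb E\Delta\geqslant\mathbb E\mu_{\hat v}-\mathbb E[\varrho\theta]/\delta-o(1).$$

With (A.9) this gives $F'(t)\geqslant-o(1)$, which proves (A.8).

*Step 4: conclusion.* Let $D=(C_\varrho-C)_+$, so that $C_\varrho\preceq C+D$. The minimum on the right of (A.8) is a concave function of the Gaussian vector $C_\varrho^{1/2}g$. Enlarging the covariance to $C+D$ can therefore only lower its mean. Removing the independent component with covariance $D$ then costs at most $2\sqrt{\operatorname{tr}D/n}$.

By (A.7), $\operatorname{tr}D\leqslant\operatorname{tr}(C_v-C)_++o(n)$ for every $v\in T_\varrho$. By (A.6), the right side of (A.8) is therefore at least the expectation in (4) minus $2\varepsilon+o(1)$.

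Apply Lemma 1(b) to $\min_{T_\varrho}\{v^TS_nv+P(v)\}$, with $F_i$ and $v_i$ the minimum and a minimizer when observation $i$ is deleted. Take a union bound over the $e^{o(n)}$ profiles. This proves (4) with $4\varepsilon$ in place of $\varepsilon$. ∎

### A.4 Proof of Theorem 2

Take $P=0$ in Theorem 1 and write $Q=(z^Tv)^2$.

**(i)** Let $r\in[0,1]$, $C=r^2I$ and $u=r\,z^Tv\,\mathbf 1\{Q\leqslant t\}$. Since $\mathbb Eu^2\leqslant r^2$,

$$\operatorname{tr}(\mathbb E[u^2zz^T]-C)_+=\sup_\Pi\big\{\mathbb E[u^2z^T\Pi z]-r^2\operatorname{tr}\Pi\big\}\leqslant t\sup_\Pi\mathbb E|z^T\Pi z-\operatorname{tr}\Pi|=o(n).$$

So the expectation in (4) is at least $2r-r^2-2r\sqrt{h/n}-\omega(t)-o(1)$. Take $r=(1-\sqrt{h/n})_+$ and $t$ large.

**(ii)** Put $k=\tau^2$ and fix $\delta>0$. We first show that the number of eigenvalues of $\mathbb E[Qzz^T]$ above $\bar\kappa+\delta$ is bounded in terms of $k$ and $\delta$.

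Intersect the span of the corresponding eigenvectors with $v^\perp$. Let $\Pi$ be the projection onto this space, and suppose that its rank is $m\geqslant1$. Put $W=\|\Pi z\|^2/m$ and $X=\mathbb E[QW]$, so that $X>\bar\kappa+\delta$. Apply (2) to $v+\sqrt t\,a$ and average over $a\sim N(0,\Pi/m)$. With $k_m=k(1+2/m)$,

$$\mathbb EQ^2+6tX+3t^2\,\mathbb EW^2\leqslant k+2kt+k_mt^2\qquad\text{for all }t\geqslant0 .$$

Hence
$$3X-k\leqslant\sqrt{(k-\mathbb EQ^2)(k_m-3\mathbb EW^2)}.$$
Since $\mathbb EQ=\mathbb EW=1$, we also have
$$\sqrt3(X-1)\leqslant\sqrt{(\mathbb EQ^2-1)(3\mathbb EW^2-3)}.$$
Adding these and applying Cauchy–Schwarz gives

$$(3+\sqrt3)X\leqslant k+\sqrt3+\sqrt{(k-1)(k_m-3)} .$$

For large $m$ this contradicts $X>\bar\kappa+\delta$, so $m$ is bounded.

Now take $u=r\,z^Tv$ and $C=r^2(\bar\kappa+\delta)I$. Since $\|\mathbb E[Qzz^T]\|\leqslant k$, the trace in (3) is $O(1)$. The expectation in (4) is at least $2r-r^2-2r\sqrt{(\bar\kappa+\delta)h/n}-o(1)$. Optimizing over $r\in[0,1]$ and taking $\delta$ small gives (5).

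*Sharpness.* Let $\ell=\sqrt{(k-1)(k-3)}$. The numbers $\sqrt3(\bar\kappa-1)$ and $3\bar\kappa-k$ are nonnegative and sum to $\ell$. Write them as $s\ell$ and $(1-s)\ell$ with $s\in[0,1]$.

Let $V\geqslant-1$ be bounded, with mean $0$ and variance $s(k-1)$. Put $W=1+V\sqrt{(k-3)/(3k-3)}$. Define $y=\pm\sqrt{1+V}$ with an independent symmetric sign, and $x=\sqrt W\,x_0$ with $x_0\sim N(0,I_p)$ independent. Then $\Gamma=I$ and $\mathbb E[y^2W]=\bar\kappa$. For a unit vector $a$ and $t\geqslant0$,

$$k(1+t)^2-\mathbb E(y+\sqrt t\,x^Ta)^4=(1-s)\big(\sqrt{k-1}-t\sqrt{k-3}\big)^2\geqslant0,$$

so (2) holds.

Take $p=n$ and $\mathcal B=\{b:\|b\|=r\}$. Then $h\leqslant r^2n$ and $\mathcal R(b)\geqslant1$. The norm of $n^{-1}\sum_iy_ix_i$ tends to $\sqrt{\bar\kappa}$ in probability. Since $W$ is bounded, $\|n^{-1}\sum_ix_ix_i^T\|$ is bounded by a constant with probability tending to one. Choosing $b$ parallel to $\sum_iy_ix_i$ gives

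$$\rho_n\leqslant1-2r\sqrt{\bar\kappa}+O(r^2)+o_P(1).$$

For small $r$ and $\varepsilon$, this violates (5) with any smaller constant.

**(iii)** Take $u=z^Tv\,\mathbf 1\{Q\leqslant t\}$ and $\nu'=\nu/(\nu-1)\geqslant\nu$. For a unit vector $a$, Hölder's inequality gives

$$\mathbb E[u^2(z^Ta)^2]\leqslant\tau\,(t^{\nu'-\nu}\tau^\nu)^{1/\nu'}=\tau^\nu t^{2-\nu}.$$

With $C=\tau^\nu t^{2-\nu}I$, the expectation in (4) is at least $1-\tau^\nu t^{1-\nu}-2\sqrt{\tau^\nu t^{2-\nu}h/n}$. Take $t=\tau(h/n)^{-1/\nu}$, or take $t$ large if $h=0$. ∎

### A.5 Proof of Corollary 1

Fix a small $\delta>0$.

For part 1, the class $\{b:h_b\leqslant j^2\delta^2n\}$ is a nested union of sublevel sets of the penalty. By monotone convergence its effective dimension is at most $j^2\delta^2n$. Apply Theorem 2 for $1\leqslant j\leqslant\lceil\sqrt L/\delta\rceil$ and take square roots. For the $\mathcal L_0$ penalty, the relevant set lies in a union of $\binom ps$ subspaces of dimension $s+1$. Gaussian concentration gives the stated bound on $h_b$.

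For part 2, consider the class

$$\Big\{b:\ \|b\|_\gamma\,\mathbb E\|\xi\|_{\gamma'}\leqslant j\delta\sqrt{n\mathcal R(b)}\Big\}.$$

Let $g_\perp$ be the part of $g$ orthogonal to $\Gamma^{1/2}(1,0)$. Then $g_\perp^Tv_b=-\xi_\perp^Tb$, where $\xi_\perp$ is the $x$-block of $\Gamma^{1/2}g_\perp$. Jensen's inequality gives $\mathbb E\|\xi_\perp\|_{\gamma'}\leqslant\mathbb E\|\xi\|_{\gamma'}$. So the class has $\sqrt h\leqslant1+j\delta\sqrt n$. Apply Theorem 2 for $1\leqslant j\leqslant\lceil1/\delta\rceil$. Outside these classes the claim is trivial, since $\kappa_0\geqslant1$.

Part 3 is the weak law of large numbers for the UI variables $Q(\hat b)/\mathcal R(\hat b)$, conditionally on the training sample. ∎

### A.6 Proof of Theorem 3

By Lemma 1(a), $\lambda_{\min}(S_n+B)$ is within $o(1)$ of its mean in $L^1$. It remains to locate it.

*Lower bound.* Choose $H$ within $\varepsilon$ of the supremum in (6). Replacing $H$ by $(H^{-1}+\varepsilon I)^{-1}$ increases $\Psi(H)$ and costs at most another $\varepsilon$. So we may assume $\|H\|\leqslant1/\varepsilon$.

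For a unit vector $v$ put $Q=(z^Tv)^2$, $w=(1+z^THz/n)^{-1}$ and $u_v=w\,z^Tv\,\mathbf 1\{Q\leqslant U^2\}$. Define $\mu_v$, $C_v$, $T_\varrho$ and $C_\varrho$ as in Section A.3. Since $2w-w^2=w+w^2z^THz/n$,

$$\mu_v\geqslant v^T\Psi(H)v-\omega(U^2)+\operatorname{tr}(HC_v)/n .$$

By (A.7), for $v\in T_\varrho$,

$$\Lambda_{C_\varrho}(v)\geqslant v^T\Psi(H)v+\operatorname{tr}(HC_\varrho)/n-\omega(U^2)-o(1).$$

Also

$$\frac2{\sqrt n}\,g^TC_\varrho^{1/2}v\leqslant v^TH^{-1}v+\frac1n\,g^TC_\varrho^{1/2}HC_\varrho^{1/2}g ,$$

and the last term has mean $\operatorname{tr}(HC_\varrho)/n$. Apply Theorem 1 on each $T_\varrho$, with $C=C_\varrho$ and $P(v)=v^TBv$. The two trace terms cancel. For $U$ large, a union bound over the profiles gives $\lambda_{\min}(S_n+B)\geqslant\rho_*(B)-4\varepsilon$ with overwhelming probability.

*Upper bound.* Fix $\delta\in(0,1)$. Adding a multiple of $I$ to $B$ shifts both quantities equally. We may therefore assume that $\mathbb E\lambda_{\min}(S_n+B)=2\delta$ and $\|B\|\leqslant L':=2L+3$. It suffices to show that $\rho_*(B)\geqslant-o(1)$.

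Put $A=S_n+B$, $A_1=A-z_1z_1^T/n$ and $f(t)=1/\max(t,\delta)$. Let $G=f(A_1)$ and $H=\mathbb EG$. Since $G\succeq(A_1+(L'+\delta)I)^{-1}$, Jensen's inequality gives $H\succeq(2L'+2)^{-1}I$. Deleting one observation lowers the expected smallest eigenvalue by at most $1/n$. So the event $\mathcal E=\{A_1\succeq\delta I\}$ has probability tending to one.

We first show that
$$\mathbb E|z^T(G-H)z|/n\to0.$$
On $[-L',\infty)$, the function $f$ is a uniform limit of finite linear combinations of the functions $(t+a)^{-1}$ with $a\geqslant L'+1$. Indeed, their closed span contains all positive powers of $(t+L'+1)^{-1}$, so the Stone–Weierstrass theorem applies. It thus suffices to treat one resolvent. By the Sherman–Morrison formula, deleting observation $i$ changes $z^T(A_1+aI)^{-1}z/n$ by at most $(z^TR_iz_i)^2/n^2$. Here $R_i$ is the resolvent without observation $i$, and $\|R_i\|\leqslant1$. The variables $(z^TR_iz_i)^2/n$ are UI, so Lemma 1(a) proves the claim. By (A.1), it follows that $\mathbb E\|\Psi(G)-\Psi(H)\|\to0$.

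The remaining error terms are in operator norm. The function $tf(t)$ is bounded on $[-L',\infty)$ and equals $1$ for $t\geqslant\delta$. By exchangeability,

$$I+o(1)=\mathbb E[Af(A)]=B\,\mathbb Ef(A)+\mathbb E[z_1z_1^Tf(A)].$$

On $\mathcal E$ we have

$$0\preceq G-f(A)\preceq Gz_1z_1^TG/n,\qquad z_1^Tf(A)=\frac{z_1^TG}{1+z_1^TGz_1/n}.$$

The first relation gives $\mathbb Ef(A)=H+o(1)$. The second gives

$$\mathbb E[\mathbf 1_{\mathcal E}z_1z_1^Tf(A)]=\mathbb E[\mathbf 1_{\mathcal E}\Psi(G)G]=\Psi(H)H+o(1).$$

To treat $\mathcal E^c$, let $a,a'$ be unit vectors. Independence gives $\mathbb E[\mathbf 1_{\mathcal E^c}(a^Tz_1)^2]=\mathbb P(\mathcal E^c)\to0$. Exchangeability gives

$$\mathbb E(z_1^Tf(A)a')^2=\mathbb E\big[a'^Tf(A)(A-B)f(A)a'\big]=O(1).$$

By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$.

Therefore $(B+\Psi(H))H=I+o(1)$. Since $\|H^{-1}\|$ is bounded, $B+\Psi(H)-H^{-1}=o(1)$, and so $\rho_*(B)\geqslant-o(1)$. ∎

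### A.7 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Write $\kappa=\kappa_\nu$. We may assume $\kappa\alpha<1$ when proving (7). The left side of (7) is $\lambda_{\min}(S_n)$, so by Theorem 3 it suffices to find a suitable $H$.

For a projection $\Pi$ of rank $m$, put $W_\Pi=\|\Pi z\|^2/m$. Averaging (2) over $a\sim N(0,\Pi/m)$ gives $m_\nu\mathbb EW_\Pi^\nu\leqslant\tau^\nu\mathbb E\|a\|^{2\nu}$. The last expectation tends to $1$ as $m\to\infty$. Since $\mathbb EW_\Pi=1$ and $\nu\geqslant2$, Hölder's inequality gives

$$
1\leqslant\mathbb EW_\Pi^2\leqslant(\mathbb EW_\Pi^\nu)^{1/(\nu-1)}\leqslant\kappa+o(1)\qquad\text{as }m\to\infty. \tag{A.10}
$$

Let $W=W_I$ and $N=\mathbb E[Wzz^T]$. Fix $\delta>0$, and let $\Pi$ project onto the eigenvectors of $N$ with eigenvalues above $\kappa+\delta$. If its rank $m$ is positive, then $\kappa+\delta<\mathbb E[WW_\Pi]$. By (A.10) and Cauchy–Schwarz, $m$ is bounded.

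Next we bound these exceptional eigenvalues. For a unit vector $v$, interpolation between $L^1$ and $L^\nu$ gives $\|(z^Tv)^2\|_{L^{\nu'}}\leqslant\tau^{1/(\nu-1)}$, where $\nu'=\nu/(\nu-1)$. Hence

$$\|N\|\leqslant\tau^{1/(\nu-1)}\|W\|_{L^\nu}\leqslant\kappa\,m_\nu^{1/(\nu(\nu-1))}+o(1)\leqslant2\kappa+o(1).$$

The last step uses $m_\nu\leqslant\sqrt2(2\nu/e)^\nu\leqslant\nu^\nu$ and $\nu\leqslant2^{\nu-1}$, both valid for $\nu\geqslant2$.

For fixed $s>0$ take $H=(sn/d)(I-\Pi)+\delta^{-1}\Pi$. Then $z^THz/n\leqslant sW+\|\Pi z\|^2/(\delta n)$, and the last term vanishes in mean. By (A.1) and the matrix Cauchy–Schwarz inequality,

$$\Psi(H)\succeq\mathbb E\Big[\frac{zz^T}{1+sW}\Big]-o(1)I\succeq(I+sN)^{-1}-o(1)I .$$

Since $H$ commutes with $N$,

$$\rho_*(0)\geqslant\min\Big\{\frac1{1+s(\kappa+\delta)}-\frac\alpha s,\ \ \frac1{1+2s\kappa}-\delta\Big\}-o(1).$$

Choose $s$ so that $(1+s\kappa)^{-1}=1-\sqrt{\kappa\alpha}$, and let $\delta\to0$. The first entry tends to $(1-\sqrt{\kappa\alpha})^2=(1+s\kappa)^{-2}$. The second tends to $(1+2s\kappa)^{-1}$, which is larger. This proves (7).

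For sharpness, let $(y,x)$ equal $\sqrt\kappa\,g$ with probability $1/\kappa$, and $0$ otherwise. Then $\Gamma=I$ and (2) holds with equality. The sample consists of $(1+o_P(1))n/\kappa$ Gaussian observations and otherwise of zeros. The smallest eigenvalue of a standard Gaussian sample covariance matrix with limiting aspect ratio $c$ tends to $(1-\sqrt c)_+^2$ (Bai and Yin, 1993). Here $c=\kappa\alpha$. ∎

**Proof of Corollary 2.** We have $\epsilon_{VC}\to\alpha(1-\ln\alpha)$. With $t=\sqrt\alpha$, the inequality

$$(1-\sqrt\alpha)^2>1-\sqrt{\alpha(1-\ln\alpha)}$$

is equivalent to $1-2\ln t-(2-t)^2>0$. The left side vanishes at $t=1$ and has derivative $-2(1-t)^2/t$, so it is positive on $(0,1)$. The first claim now follows from Theorem 2(i) or Theorem 4.

If $\kappa_\nu\alpha>1$, use the population at the end of the previous proof. With probability tending to one, fewer than $p$ observations are nonzero. Every least squares solution then has zero training error, while its population error is at least $1$. ∎
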